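# A Short Proof of the Linear Rate Estimate for the Hybrid Extragradient-Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a maximal monotone operator on a Hilbert space, with $T^{-1}$ Lipschitz continuous at zero. Solodov and Svaiter proved that, near the solution, a hybrid extragradient-proximal step with relative tolerance $\delta\in[0,1)$ contracts the distance to the solution by the factor $(\mu+\delta)/(1+\mu\delta)$, where $\mu$ is Rockafellar's factor for the exact step. We give a short proof of this theorem, with enlargements allowed as in the original. The idea is to compare the inexact step with an exact step taken from a point closer to the solution. The factor then comes from one linear inequality. We also give a brief proof of the companion estimate for the classical inexact method, and an example in which the hybrid factor is attained.

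**Keywords:** Maximal monotone operator, inexact proximal point method, relative error, linear convergence.

## 1 Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. We are concerned with iterative methods for the inclusion
$$0\in T(x). \tag{1}$$
Given an iterate $x^k$ and a parameter $c_k>0$, the proximal point method moves to the solution $x$ of
$$0\in c_kT(x)+x-x^k. \tag{2}$$
In practice (2) is solved only approximately. The classical inexact method of Rockafellar [4] accepts as the next iterate any $x^{k+1}$ with
$$v^{k+1}\in T(x^{k+1}),\qquad r^k=c_kv^{k+1}+x^{k+1}-x^k,\qquad \|r^k\|\le\delta_k\|x^{k+1}-x^k\|. \tag{3}$$
The hybrid method of Solodov and Svaiter [6] uses the approximate solution only to make an extragradient step:
$$\begin{gathered} v^k\in T^{\varepsilon_k}(y^k),\qquad r^k=c_kv^k+y^k-x^k,\qquad \|r^k\|^2+2c_k\varepsilon_k\le\delta_k^2\|y^k-x^k\|^2,\\ x^{k+1}=x^k-c_kv^k. \end{gathered}\tag{4}$$
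Here $\varepsilon_k\ge0$, and $T^{\varepsilon}$ is the enlargement of Burachik, Iusem and Svaiter [1], recalled in Section 3. In both methods we take $\delta_k\in[0,1)$.

The rates of the two methods were compared in [7], under Rockafellar's assumption that $T^{-1}$ is Lipschitz continuous at zero. This means that (1) has a solution $x^*$ and that, for some $a,\tau>0$,
$$w\in T(s),\quad \|w\|\le\tau\quad\Longrightarrow\quad \|s-x^*\|\le a\|w\|. \tag{5}$$
Set
$$\mu_k=\frac{a}{\sqrt{a^2+c_k^2}},\qquad \theta_k=\frac{\mu_k+\delta_k}{1-\delta_k},\qquad \hat\theta_k=\mu_k+\frac{\delta_k}{1-\delta_k},\qquad \tilde\theta_k=\frac{\mu_k+\delta_k}{1+\mu_k\delta_k}. \tag{6}$$
Suppose that $x^k\to x^*$ and that $\{c_k\}$ is bounded away from zero. For large $k$, the classical method satisfies $\|x^{k+1}-x^*\|\le\theta_k\|x^k-x^*\|$ by [4], and $\theta_k$ was lowered to $\hat\theta_k$ in [7, Theorem 1]. The main result of that paper, [7, Theorem 2], is that the hybrid method satisfies the same inequality with the still smaller factor $\tilde\theta_k$.

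The proof in [7] is the only one we know of for this factor. It first establishes a descent inequality and deduces from it that the residuals tend to zero. It then compares the step with the exact solution of (2) through an auxiliary midpoint, and uses the Cauchy-Schwarz inequality to bound $\|x^{k+1}-x^*\|$ by a multiple of $\|y^k-x^k\|$. Substituting this bound into the descent inequality gives a nested radical, which finally simplifies to $\tilde\theta_k$. Among later works, [9] treats the descent inequality in terms of approximate resolvents, and [5] obtains a different local factor for a variable metric version under metric subregularity. Optimal factors for the exact method with relaxation are found in [10, 2].

Our proof does not use the exact solution of (2). We first move $x^k$ toward $x^*$ by the distance $\delta_k\|x^{k+1}-x^*\|$, stopping at $x^*$ if we reach it, and take the exact proximal step from there. With this choice the definition of $T^{\varepsilon_k}$ is needed just once. The descent inequality, the limits of the residuals, and the intermediate bound in terms of $\|y^k-x^k\|$ all drop out. The only result we import is Minty's theorem.

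Section 2 recalls the two-line estimate for an exact step and applies it to the classical method. Section 3 proves the main theorem, using nothing from Section 2 except that estimate, and shows that the factor is attained. Section 4 returns to the comparison of the two methods.

## 2 Linear rate for the classical method

We assume (5) from now on. In the proofs we translate $x^*$ to the origin, fix $k$, drop this index, and write $x^+$ for $x^{k+1}$.

We begin with Rockafellar's estimate for an exact step [4]. If $x^*=0$, $w\in T(s)$, $p=s+cw$ and $\|p\|\le c\tau$, then
$$\|s\|^2+\|cw\|^2\le\|p\|^2\qquad\text{and}\qquad\|s\|\le\mu\|p\|. \tag{7}$$
The first inequality holds because $\langle s,w\rangle\ge0$ by monotonicity. It shows that $\|w\|\le\tau$, so (5) gives $\|cw\|\ge(c/a)\|s\|$. Inserting this in the first inequality yields the second.

A classical inexact step from $x^k$ is an exact step from $x^k+r^k$. This gives [7, Theorem 1] with a somewhat smaller constant.

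**Theorem 1** *Assume (5). Let $\{x^k\}$ satisfy (3) and converge to $x^*$, with $\delta_k\in[0,1)$ and $\{c_k\}$ bounded away from zero. Then, for all large $k$,*
$$\|x^{k+1}-x^*\|\le\frac{\mu_k}{1-\delta_k}\,\|x^k-x^*\|\le\hat\theta_k\|x^k-x^*\|.$$

**Proof.** Write $v=v^{k+1}$ and $p=x+r=x^++cv$. Since $\|p\|\le\|x\|+\|x^+-x\|$, we have $\|p\|\le c\tau$ for large $k$, and (7) gives
$$\|x^+\|\le\mu\|p\|\le\mu(\|x\|+\|r\|).$$
By monotonicity, $\|cv-x^+\|\le\|cv+x^+\|\le\|x\|+\|r\|$. The identity $2(x-x^+)=(x-r)+(cv-x^+)$ therefore shows that $\|x-x^+\|\le\|x\|+\|r\|$. Hence $\|r\|\le\delta(\|x\|+\|r\|)$, that is, $\|x\|+\|r\|\le\|x\|/(1-\delta)$. This proves the first inequality. The second holds because $\mu/(1-\delta)=\mu+\mu\delta/(1-\delta)$ and $\mu<1$. □

## 3 Linear rate for the hybrid method

By definition [1], the inclusion $v\in T^\varepsilon(y)$ means that
$$\langle y-s,v-w\rangle\ge-\varepsilon\qquad\text{whenever } w\in T(s). \tag{8}$$
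We shall use Minty's theorem [3]: if $T$ is maximal monotone and $c>0$, then every $p\in\mathcal H$ can be written as $p=s+cw$ with $w\in T(s)$.

**Theorem 2** *Assume (5), and let $\{x^k\}$ satisfy (4) with $c_k>0$ and $\delta_k\in[0,1)$. Then*
$$\|x^{k+1}-x^*\|\le\tilde\theta_k\|x^k-x^*\| \tag{9}$$
*for every $k$ with $\|x^k-x^*\|\le c_k\tau$. In particular, if $x^k\to x^*$ and $\{c_k\}$ is bounded away from zero, then (9) holds for all large $k$.*

**Proof.** Let $p$ be the point of the segment $[0,x]$ with
$$\|p\|=\max\{\|x\|-\delta\|x^+\|,\,0\},$$
so that $\|x-p\|\le\delta\|x^+\|$ and $\|p\|\le c\tau$. Write $p=s+cw$ with $w\in T(s)$. We compare two vectors of the Hilbert space $\mathcal H\times\mathcal H$:
$$U=(x^+,\,x-y),\qquad Z=(s,\,cw).$$
Put $e=x-p$, $f=c(v-w)$ and $g=y-s$. Then $U-Z=(e-f,\,e-g)$ and $r=f+g-e$. Expanding the squares, and then using (8) and the tolerance in (4), we get
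$$\|U-Z\|^2=\|e\|^2+\|r\|^2-2\langle f,g\rangle\le\delta^2\|x^+\|^2+\|r\|^2+2c\varepsilon\le\delta^2\|U\|^2. \tag{10}$$
Consequently,
$$\|(1-\delta^2)U-Z\|^2-\delta^2\|Z\|^2=(1-\delta^2)\left(\|U-Z\|^2-\delta^2\|U\|^2\right)\le0. \tag{11}$$
Taking first components in (11) and applying (7),
$$(1-\delta^2)\|x^+\|\le\|s\|+\delta\|Z\|\le(\mu+\delta)\|p\|.$$
If $p=0$, this forces $x^+=0$. Otherwise $\|p\|=\|x\|-\delta\|x^+\|$, and collecting terms gives $(1+\mu\delta)\|x^+\|\le(\mu+\delta)\|x\|$. □

**Remark.** Theorem 2 contains [7, Theorem 2], where the factor is first written as
$$\left(1+\frac{1-\delta^2}{\big(a/c+\delta\sqrt{1+(a/c)^2}\,\big)^2}\right)^{-1/2}.$$
This number equals $\tilde\theta$, because the squared quantity is $(\mu+\delta)^2/(1-\mu^2)$ and $(\mu+\delta)^2+(1-\mu^2)(1-\delta^2)=(1+\mu\delta)^2$. The comparison made in [7] can be read off from (6):
$$\tilde\theta_k\le\mu_k+\delta_k\le\hat\theta_k\le\theta_k,$$
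with strict inequalities when $\delta_k>0$. Also $\tilde\theta_k<1$, since $1+\mu\delta-(\mu+\delta)=(1-\mu)(1-\delta)$.

**Remark.** The expansion in (10) is valid for every $p$, and two of its cases are familiar. For $p=x^*$ it yields the descent inequality of [6]. For $p=x^k$ it yields the error bound for the proximal subproblem that is used in [7]; see also [8]. Our contribution is the choice of an intermediate $p$, for which a single inequality does the work of both. The equality in (11) is the identity behind the circle of Apollonius.

The question whether (9) is tight was left open in [7]. It is settled by the plane rotation that serves for the exact method in [10, 2], once the errors are suitably directed.

**Example.** Regard $\mathbb C$ as a real Hilbert space and let $T(z)=iz/a$. This operator is maximal monotone and satisfies (5) with $x^*=0$ and any $\tau$. Given $c>0$, $\delta\in[0,1)$ and $x\in\mathbb C$, set
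$$t=c/a,\qquad \rho=\delta\mu(1+it),\qquad y=\frac{1+\rho}{1+it+\rho}\,x,\qquad v=T(y),\qquad\varepsilon=0.$$
Since $|1+it|=1/\mu$, we have $|\rho|=\delta$. Moreover $cv=ity=(1+\rho)(x-y)$, so $r=\rho(x-y)$ and the tolerance in (4) is met. The next iterate is
$$x^+=y-r=\frac{1+\rho(1-it)}{1+it+\rho}\,x=\frac{1+\delta/\mu}{(1+it)(1+\mu\delta)}\,x,$$
whence $|x^+|=\tilde\theta\,|x|$. Repeating the construction gives equality in (9) at every iteration, for any parameters $c_k>0$ and $\delta_k\in[0,1)$.

## 4 Concluding remarks

The proof of Theorem 2 uses (5) only through the inequality $\|s\|\le\mu\|p\|$. It therefore shows something more general. If the exact proximal step contracts the distance to a zero $x^*$ by a factor $\mu\in[0,1)$ at every point of the segment $[x^*,x^k]$, then the hybrid step from $x^k$ contracts it by the factor $(\mu+\delta_k)/(1+\mu\delta_k)$.

The authors of [7] cautioned that an ordering of upper estimates need not be an ordering of the methods. Our results confirm this. For constant parameters with $\delta>0$ and $\mu^2+\mu+\delta<1$, one has $\mu/(1-\delta)<\tilde\theta$. In this range, under (5), every sequence of the classical method that converges to $x^*$ eventually contracts faster than the hybrid sequence of the Example. This concerns only the local worst case. The advantage of the hybrid method established in [6], weak global convergence with a fixed tolerance $\delta<1$, is unaffected.
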